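# Generalized Minimum Distance Estimators in Linear Regression: Sharp Mixing Exponents without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2017) stated a quadratic approximation and a normal limit for minimum distance estimation after a linear transformation of the data. His conditions include the mixing rate $\sum k^2\alpha(k)<\infty$, a balanced design, and a tail restriction. For the Lebesgue integrating measure we remove the tail restriction. We prove the quadratic approximation for $\alpha(k)=O(k^{-a})$ with any $a>1/2$, and asymptotic normality for $\sum\alpha(k)<\infty$. These conclusions can fail at $a=1/2$ and $a=1$, respectively. For general integrating measures, Noether's condition on the design suffices. The transformation may be non-banded or estimated, but an example shows that it cannot be arbitrary.

*Keywords:* Heavy tails; Linear regression; Minimum distance estimation; Prewhitening; Strong mixing

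## 1 Introduction

We study the model
$$Y_i=x_i'\beta+\varepsilon_i,\qquad 1\le i\le n,$$
with nonrandom $x_i\in\mathbb R^p$, fixed $p$, and dependent errors.

Koul and DeWet (1983) estimated $\beta$ by minimizing the $L_2(H)$ norm of a weighted residual empirical process, a distance of Cramér–von Mises (CvM) type. For independent errors with an unknown symmetric distribution function $F$, Koul (2002, Chapter 5) proved asymptotic normality of such minimum distance (m.d.) estimators under Noether's condition and $\int_0^\infty(1-F)\,dH<\infty$. Mukherjee (1994) and Li (2003) treated long memory errors of specified structure, and Koul and Li (2010) treated autoregression with infinite variance.

The closest work is Kim (2017), who applies the method after multiplying the data by a matrix $Q$, typically the inverse square root of the error covariance matrix. He assumes leverages of order $1/n$, the tail condition $\int_0^\infty(1-F)^{1/2}dH<\infty$, and strong mixing with $\sum k^2\alpha(k)<\infty$. His proof uses the mixing numbers of $\varepsilon$ for $Q\varepsilon$. This step needs a further hypothesis: Example 4.1 below shows that his Theorem 3.1 is false for unrestricted $Q$.

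When $H$ is Lebesgue measure, the estimator extends that of Hodges and Lehmann. For such U-quantiles, Fischer, Fried and Wendler (2014) obtain a linear representation assuming $\rho\ge1$ moments and $\alpha(k)=O(k^{-a})$ with $a>2+1/\rho$. In regression the criterion need not be convex, so results on convex M-estimators, such as Wu (2007), do not apply.

For Lebesgue $H$ and Kim's designs, we show that the quadratic approximation needs only $\alpha(k)=o(k^{-1/2}/\log k)$, and normality only $\sum\alpha(k)<\infty$. Both exponents are sharp, and no moment is required. To our knowledge, the removal of the moment condition for this regression estimator is new even for independent errors. The usual proof rests on tightness of the distance at the true parameter. We instead bound directly the cross term in which the residual process at that parameter appears.

Section 2 introduces the dependence coefficients and the distance. Section 3 states the results, and Section 4 gives the counterexamples. The longer proofs are in the Appendix.

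We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\xi\|_2=(E\|\xi\|^2)^{1/2}$. Also $|g|_H^2=\int\|g\|^2dH$ and $\langle g,h\rangle=\int g'h\,dH$. Constants $C$ do not depend on $n$, and an unlabelled supremum is over $n$ and $i\le n$.

## 2 Strongly mixing arrays & CvM type distance

The errors may form a nonstationary triangular array. Let $\mathcal F_j^l=\sigma(\varepsilon_i:j\le i\le l,\ 1\le i\le n)$ and
$$\alpha(k)=\sup_{n,j}\ \sup\{|P(B\cap B')-P(B)P(B')|:B\in\mathcal F_1^j,\ B'\in\mathcal F_{j+k}^n\}.$$
Let $Q=(q_{ij})$ be a nonrandom $n\times n$ matrix with rows $q_i'$. We assume throughout that $e_i=q_i'\varepsilon$ has an even density $f_i$, with distribution function $F_i$. Symmetry holds, for instance, if $\varepsilon$ and $-\varepsilon$ have the same law.

To measure the dependence of the transformed errors, put $\kappa(0)=1$ and
$$\kappa(k)=\sup\Big|\sum_l \operatorname{Cov}\{I(e_i\in J_l),I(e_j\in K_l)\}\Big|,\qquad k\ge1.$$
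Here the supremum is over $n$, over $|i-j|\ge k$, and over finite sequences $(J_l)$ and $(K_l)$, each consisting of disjoint intervals listed from left to right. Set
$$\Lambda_n=\sum_{|k|<n}\kappa(|k|),\qquad e_i^{(m)}=\sum_{|j-i|\le m}q_{ij}\varepsilon_j,\qquad \nu(m)=\sup\|\min(1,|e_i-e_i^{(m)}|)\|_2 .$$

We call $Q$ *local of order* $\gamma$ if either of the following holds:

- $\nu(m)=0$ for all large $m$, as for a fixed bandwidth;
- $\nu(m)=O(m^{-\gamma})$ and the $f_i$ are uniformly bounded.

**Lemma 2.1.** *Let $k>2m$. If $\nu(m)=0$, then $\kappa(k)\le4\alpha(k-2m)$. If all $f_i\le M$, then*
$$\kappa(k)\le C\{\alpha(k-2m)+(1+M)\nu(m)^{2/3}\}.$$

**Proof.** See the Appendix. ∎

If $Q\varepsilon$ is itself strongly mixing, as Kim's argument requires, one may regard the transformed model as the given one and take $Q=I$. That case is therefore included.

Let $X$ be the design matrix, $A=(X'Q'QX)^{-1/2}$, $d_i=AX'q_i$, and $\delta_n=\max_i\|d_i\|$. Then $\sum d_id_i'=I$ and $\sum\|d_i\|^2=p$. For a symmetric $\sigma$-finite measure $H$, define
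$$U(y,u)=\sum_i d_i\{I(e_i-d_i'u\le y)-I(-e_i+d_i'u<y)\},\qquad L(u)=|U(\cdot,u)|_H^2.$$
With $b=\beta+Au$ we have $e_i-d_i'u=q_i'(Y-Xb)$, so $L(u)$ is Kim's criterion $\mathcal L(b;Q)$. Let $\hat\beta$ be any measurable minimizer. Finally, put $U_0=U(\cdot,0)$ and
$$\Gamma(y)=\sum_i d_id_i'f_i(y),\qquad \Sigma=\int\Gamma^2dH,\qquad Z_n=\int\Gamma U_0\,dH,\qquad \Sigma_{ZZ}=EZ_nZ_n'.$$
The matrices $\Sigma$ and $\Sigma_{ZZ}$ agree with Kim's.

## 3 Asymptotic distribution of $\hat\beta$

The approximating quadratic is
$$L^*(u)=|U_0+2\Gamma u|_H^2=L(0)+4u'Z_n+4u'\Sigma u .$$
We use three basic assumptions.

**(b.1)** $X'Q'QX$ is nonsingular and $\delta_n\to0$ (Noether's condition).

**(b.2)** $\sup\int(f_i+f_i^2)\,dH<\infty$ and, as $s\to0$,
$$\sup|F_i(\cdot+s)-F_i-sf_i|_H=o(|s|),\qquad \omega(s):=\sup\int|F_i(y+s)-F_i(y-s)|\,dH(y)\to0 .$$

**(b.3)** $\liminf_n\lambda_{\min}(\Sigma)>0$.

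We also need one of the next two assumptions. In them, $r_n>0$ is the scale of the approximation; Kim's scale is $r_n=1$.

**(b.4)** $r_n=1$, and $\sum_{k\ge0}T(\kappa(k))<\infty$ for some $s_0>0$, where
$$T(t)=\sup\int\min\{t,P(|e_i|>|y|-s_0)\}\,dH(y).$$

**(b.5)** $H$ is Lebesgue measure, the laws of the $e_i$ form a tight family, and
$$\tau_n:=\delta_n\Lambda_n\log n=o(r_n),\qquad r_n\delta_n\log n\to0.$$

*Remark 3.1.* Let $H$ be Lebesgue measure. If the $e_i$ have a fixed common density $f$, then (b.2), (b.3) and tightness require only $\int f^2<\infty$. Cauchy errors are thus allowed.

Suppose also that $n\delta_n^2=O(1)$, which is Kim's design condition (a.1), read for the rows of $QXA$. By Lemma 2.1, the rate conditions in (b.5) hold with $r_n=1$ whenever
$$\alpha(k)=o(k^{-1/2}/\log k)\quad\text{and}\quad Q\text{ is local of some order }\gamma>3/4. \tag{3.1}$$

*Remark 3.2.* Assumption (b.4) is of the type used by Doukhan, Massart and Rio (1994) and Dedecker and Merlevède (2007). Suppose $\kappa\le4\alpha$. For finite $H$, (b.4) follows from $\sum\alpha(k)<\infty$.

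More generally, suppose $H[0,y+s_0]\le C(1+H[0,y])$ for $y\ge0$, so that the shift $s_0$ is immaterial. Since $\min(t,v)\le\sqrt{tv}$, (b.4) then follows from $\sum\alpha(k)^{1/2}<\infty$ and Kim's tail condition, taken uniformly in $i$ and $n$. His mixing condition implies this summability. Hence his strengthening of Noether's condition is unnecessary.

*Remark 3.3.* Let the errors be centered and stationary, with positive spectral density and autocovariances $O(k^{-s})$, $s>1$. Let $\Omega_n$ be their covariance matrix and take Kim's choice $Q=\Omega_n^{-1/2}$.

Jaffard (1990) showed that matrices with entries $O((1+|i-j|)^{-s})$ form a Banach algebra closed under inversion on $\ell_2$. Holomorphic calculus applied to $\bigoplus_n\Omega_n$ gives $|q_{ij}|\le C(1+|i-j|)^{-s}$. Therefore
$$\nu(m)^2\le C\sup\sum_{|j-i|>m}q_{ij}^2=O(m^{1-2s}).$$
With bounded densities, the condition on $Q$ in (3.1) holds for $s>5/4$.

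We now state the main result.

**Theorem 3.1.** *Assume (b.1)–(b.3), and either (b.4) or (b.5). Then, for every $0<c<\infty$,*
$$E\sup_{\|u\|\le cr_n}|L(u)-L^*(u)|=o(r_n^2).$$

**Proof.** See the Appendix. ∎

**Corollary 3.1.** *Suppose in addition that $Z_n=O_p(r_n)$. For all $\eta,M>0$ there is a $c$ such that*
$$\liminf_n P\Big(\inf_{\|u\|\ge cr_n}L(u)-L(0)\ge Mr_n^2\Big)\ge1-\eta .$$

**Proof.** See the Appendix. ∎

The additional condition is automatic if $\Lambda_n=O(r_n^2)$. Indeed, $E\|U_0(y)\|^2\le4p\Lambda_n$, so Minkowski's inequality gives $E\|Z_n\|^2\le C\Lambda_n$. It is also automatic under (b.4), by (A.5) below.

**Theorem 3.2.** *Under the assumptions of Corollary 3.1,*
$$A^{-1}(\hat\beta-\beta)=-\tfrac12\Sigma^{-1}Z_n+o_p(r_n).$$

**Proof.** Both $\hat u=A^{-1}(\hat\beta-\beta)$ and $\tilde u=-\frac12\Sigma^{-1}Z_n$ are $O_p(r_n)$. By Theorem 3.1 and $L(\hat u)\le L(\tilde u)$,
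$$4(\hat u-\tilde u)'\Sigma(\hat u-\tilde u)=L^*(\hat u)-L^*(\tilde u)\le o_p(r_n^2).$$
Now use (b.3). ∎

**Lemma 3.1.** *Assume (b.1), (b.2) and $\sum\alpha(k)<\infty$. Let $Q$ be local of order $\gamma>3/2$; for Lebesgue $H$, $\gamma>1/2$ suffices. Then $\Sigma_{ZZ}=O(1)$. If also $\liminf\lambda_{\min}(\Sigma_{ZZ})>0$, then $\Sigma_{ZZ}^{-1/2}Z_n\to_dN(0,I)$.*

**Proof.** See the Appendix. ∎

**Corollary 3.2.** *Let the assumptions of Theorem 3.1 hold with $r_n=1$, together with all those of Lemma 3.1. Then*
$$2\,\Sigma_{ZZ}^{-1/2}\,\Sigma A^{-1}(\hat\beta-\beta)\to_dN(0,I). \tag{3.2}$$

**Proof.** Combine Theorem 3.2 and Lemma 3.1. ∎

In practice $Q$ is estimated. Le Cam's discretization device handles this at any known rate of consistency.

**Corollary 3.3.** *Let $Q(\theta)$, $\theta\in\mathbb R^q$, satisfy $Q(\theta_0)=Q$, and let $\|E\varepsilon\varepsilon'\|$ and $\|Q^{-1}\|$ be bounded. For every nonrandom sequence $\theta_n\to\theta_0$, suppose that $\|Q(\theta_n)-Q\|\to0$ and that $Q(\theta_n)$ satisfies the assumptions of Corollary 3.2 with (b.5). Let $\hat\theta$ take values in $t_n\mathbb Z^q$, where $t_n\downarrow0$ and $\hat\theta-\theta_0=O_p(t_n)$. Then (3.2) holds, with the same normalization, for any measurable minimizer of $\mathcal L(\cdot\,;Q(\hat\theta))$.*

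**Proof.** See the Appendix. ∎

## 4 Counterexamples

In this section $H$ is Lebesgue measure, $p=1$, $d_i=n^{-1/2}$, and each $e_i$ is standard normal. Thus $\Sigma=(4\pi)^{-1/2}$, and Kim's design, tail and smoothness conditions all hold. Direct integration gives
$$L(u)=n^{-1}\sum_{i,j}\big(|e_i+e_j-2u/\sqrt n|-|e_i-e_j|\big).$$
Consequently
$$S_n:=L(1)+L(-1)-2L(0)=\frac2n\sum_{i,j}\big(2/\sqrt n-|e_i+e_j|\big)_+ .$$
The conclusion of Theorem 3.1 with $r_n=1$ would force $ES_n\to8(4\pi)^{-1/2}$.

**Example 4.1 ($Q$ cannot be arbitrary).** Take independent $N(0,1)$ errors, $X=\mathbf 1$, and $Q=\{(I+\mathbf 1\mathbf 1')/2\}^{1/2}$. Then $e_i\sim N(0,1)$, while $e_i+e_j\sim N(0,3)$ for $i\ne j$. Hence $ES_n\to8(6\pi)^{-1/2}$. The quadratic approximation fails although $\alpha(k)=0$ for all $k\ge1$.

The next two examples have $Q=I$ and use a random covering construction of a familiar type. Fix $a>0$. For each $l\ge0$, declare every interval of $2^l$ consecutive integers *active* with probability $2^{-(1+a)l}$, independently. Each integer lies in at least one, and almost surely in finitely many, active intervals. Let $J(i)$ be the longest one containing $i$, with ties resolved to the left. Give the intervals independent $N(0,1)$ marks $\xi_J$.

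The expected number of active intervals containing both $0$ and $k$ is
$$\lambda(k)=\sum_l(2^l-k)_+2^{-(1+a)l}\asymp k^{-a}.$$
Deleting those intervals makes the variables at sites $\le0$ independent of those at sites $\ge k$. The stationary sequence $\xi_{J(i)}$ therefore has $\alpha(k)\le3\lambda(k)$. The same holds after multiplication by independent fair signs.

Given that an interval of length $2^l>k$ is active, the probability that another active interval at least as long contains $0$ or $k$ is $O(k^{-a})$. Hence
$$w(k):=P\{J(0)=J(k)\}=\lambda(k)\{1+O(k^{-a})\}.$$

**Example 4.2 (the exponent $1/2$ is sharp).** Let $a=1/2$, and let $\varepsilon_i$ be $\xi_{J(i)}$ times an independent fair sign. These errors are uncorrelated, so $Q=I$ is their whitening matrix. For $i\ne j$, the sum $e_i+e_j$ is $N(0,2)$ given $J(i)\neq J(j)$. Given $J(i)=J(j)$, it vanishes with probability $1/2$. Therefore
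$$ES_n\ge8(4\pi)^{-1/2}+2n^{-3/2}\sum_{i\ne j}w(|i-j|)-o(1).$$
The middle term is bounded away from zero. So the quadratic approximation with $r_n=1$ fails, although $\alpha(k)=O(k^{-1/2})$.

**Example 4.3 (the exponent $1$ is sharp).** Let $a=1$ and $\varepsilon_i=\xi_{J(i)}$. Here $Z_n=n^{-1/2}\sum\{1-2\Phi(\varepsilon_i)\}$. Since $\sum_{k\in\mathbb Z}(2^l-|k|)_+=4^l$,
$$\Sigma_{ZZ}=\frac1{3n}\sum_{i,j}w(|i-j|)\sim\tfrac13\log_2n.$$
Delete all intervals longer than $n^{2/3}$. This changes the sample with probability $O(n^{-1/3})$, and the modified $Z_n$ has variance at most $\frac13(1+\frac23\log_2n)$. Every subsequential limit of $\Sigma_{ZZ}^{-1/2}Z_n$ thus has second moment at most $2/3$.

Theorem 3.2 applies with $r_n=\sqrt{\log n}$. Hence (3.2) fails, although $\alpha(k)=O(1/k)$. Failures of this kind are well known for sample means; see Doukhan, Massart and Rio (1994).

We do not know whether the logarithm in (3.1) can be removed. We also do not claim that the orders required of $Q$ are optimal.

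## Appendix

We use Ibragimov's inequality: variables bounded by $B$ and $B'$, whose $\sigma$-fields have mixing coefficient $\alpha$, have covariance at most $4BB'\alpha$ in absolute value. We also use, for $c(\cdot)\ge0$,
$$\sum_{i,j}|a_ia_j|\,c(|i-j|)\le\sum_ia_i^2\sum_{|k|<n}c(|k|). \tag{A.1}$$

**Proof of Lemma 2.1.** Fix $|i-j|\ge k$, and put $\xi=e_i^{(m)}$, $\zeta=e_j^{(m)}$, $\alpha=\alpha(k-2m)$. If $(B_l)$ and $(B_l')$ are each countable families of disjoint Borel sets, then
$$\Big|\sum_l\operatorname{Cov}\{I(\xi\in B_l),I(\zeta\in B_l')\}\Big|\le4\alpha. \tag{A.2}$$
To see this, apply Ibragimov's inequality to $\sum\sigma_lI(\xi\in B_l)$ and $\sum\sigma_lI(\zeta\in B_l')$, and average over independent signs $\sigma_l$. This device is from Rio (2017). It proves the first assertion.

Now let $\eta=\nu(m)^{2/3}$. We may assume $0<\eta<1$. By Markov's inequality, each of $|e_i-\xi|$ and $|e_j-\zeta|$ exceeds $\eta$ with probability at most $\eta$. Thus $\xi$ and $\zeta$ each give mass at most $(3M+1)\eta$ to any interval of length $\eta$.

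Tile the plane by squares of side $\eta$, indexed by $\mathbb Z^2$. Call a set a *chain* if it is totally ordered coordinatewise. Each point of a chain in $\mathbb Z^2$ is its least point in that row or its least point in that column; otherwise the chain would contain two incomparable points. A chain therefore splits into a set with at most one square per column and a set with at most one square per row. Group the first set by rows and the second by columns. Then (A.2) shows that $(\xi,\zeta)$ lies in any given chain of squares with probability at most $8\alpha+2(3M+1)\eta$.

Let $S=\bigcup_lJ_l\times K_l$, with intervals as in the definition of $\kappa$. Its boundary lies in two chains: the bottom and right sides of the rectangles, and their left and top sides. The points within sup-distance $\eta$ of $\partial S$ are therefore covered by 18 chains of squares. Hence
$$|P\{(e_i,e_j)\in S\}-P\{(\xi,\zeta)\in S\}|\le2\eta+18\{8\alpha+2(3M+1)\eta\}.$$
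The same bound holds when $(e_j,\zeta)$ is replaced by an independent copy. One more application of (A.2), to $S$, finishes the proof. ∎

For the next proofs, define
$$W(y)=\sum_id_i\{I(e_i\le y)-F_i(y)\},\qquad D(y,u)=\sum_id_i\{I(e_i\le y+d_i'u)-I(e_i\le y)\},$$
$$\Delta_u(y)=D(y,u)+D(-y,u),\qquad \rho_u(y)=D(y,u)-\Gamma(y)u .$$
By symmetry, $U_0(y)=W(y)+W(-y)$ is even and $U(\cdot,u)=U_0+\Delta_u$. It follows that
$$|L(u)-L^*(u)|\le4|\rho_u|_H^2+8|\rho_u|_H|\Gamma u|_H+4|\langle\rho_u,U_0\rangle|. \tag{A.3}$$
Note that $|\Gamma|_H\le C$ by (b.2).

**Lemma A.1.** *Let $\mathcal V(h)$ be the supremum of*
$$\int\operatorname{Var}\Big\{\sum_ia_iI(e_i-y\in K_i)\Big\}dH(y)$$
*over $\sum a_i^2\le1$ and intervals $K_i\subset[-h,h]$. For Lebesgue $H$, $\mathcal V(h)\le2h\Lambda_n$. Under (b.2) and (b.4), $\mathcal V(h)\to0$ as $h\to0$, uniformly in $n$.*

**Proof.** Let $c_{ij}(y)$ be the covariance of the $i$th and $j$th indicators. For Lebesgue measure,
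$$\Big|\int c_{ij}(y)\,dy\Big|=\Big|\int_0^{2h}\sum_{l\in\mathbb Z}c_{ij}(y+2hl)\,dy\Big|\le2h\,\kappa(|i-j|),$$
because the translates of each $K_i$ are ordered, and disjoint up to null sets. Apply (A.1).

In general $|c_{ij}(y)|\le\min\{\kappa(|i-j|),P(|e_i-y|\le h)\}$. For $h\le s_0$, this gives
$$\mathcal V(h)\le\sum_{k\in\mathbb Z}\min\{T(\kappa(|k|)),\omega(h)\}.$$
Dominated convergence completes the proof. ∎

The next step is the monotonicity argument of Koul (2002, Section 5.5).

**Lemma A.2.** *Under the assumptions of Theorem 3.1, $E\sup_{\|u\|\le cr_n}|\rho_u|_H^2=o(r_n^2)$.*

**Proof.** Put $r=cr_n$. Then $r\delta_n\to0$, and Lemma A.1 gives $\mathcal V(2r\delta_n)=o(r^2)$. Fix $\eta\in(0,1)$ and an $\eta r$-net of the ball of radius $r$, with at most $(3/\eta)^p$ points.

For a net point $v$, (b.2) gives $|E\rho_v|_H=o(r)$. Also $E|\rho_v-E\rho_v|_H^2\le p\mathcal V(r\delta_n)$. If $\|u-v\|\le\eta r$, then
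$$\|D(y,u)-D(y,v)\|\le N_v(y):=\sum_i\|d_i\|\,I\big(|e_i-y-d_i'v|\le\eta r\|d_i\|\big).$$
Again by (b.2), $|EN_v|_H\le C\eta r+o(r)$, while $E|N_v-EN_v|_H^2\le p\mathcal V(2r\delta_n)$.

Summing the centered terms over the net bounds the expected supremum by $C\eta^2r^2+o(r^2)$, with $C$ independent of $\eta$. Let $\eta\downarrow0$. ∎

The following lemma uses a dyadic decomposition of Rademacher–Menshov type.

**Lemma A.3.** *For $a\in\mathbb R^n$, let $\mu_a(B)=\sum_ia_i\{I(e_i\in B)-P(e_i\in B)\}$. For $n\ge3$, $a,a^*\in\mathbb R^n$, $t\in\mathbb R$, and either sign,*
$$E\sup_y|\mu_a(-\infty,y]|\le C\|a\|\Lambda_n^{1/2}\log n,$$
$$E\Big|\int\mu_a(-\infty,t\pm x]\,\mu_{a^*}(dx)\Big|\le C\|a\|\|a^*\|\Lambda_n\log n .$$

**Proof.** Take $\|a\|=\|a^*\|=1$. Let $\mu=\mu_a$, and let $\mu^*$ be the image of $\mu_{a^*}$ under $x\mapsto t\pm x$. For every finite partition of $\mathbb R$ into intervals $J$, (A.1) gives
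$$E\sum_J\mu(J)^2\le\Lambda_n,\qquad E\sum_J\mu^*(J)^2\le\Lambda_n .$$

Let $G$ be the average of the $2n$ continuous laws of the $e_i$ and the $t\pm e_i$. Choose nested partitions $\mathcal P_l$ into $2^l$ intervals of equal $G$-mass, for $l\le l_0=\lceil\log_2(2n^2)\rceil$. Each of the $2n$ laws gives mass at most $1/n$ to each cell of $\mathcal P_{l_0}$.

The total variation measure satisfies $|\mu|(J)\le\mu_{|a|}(J)+2\sum_i|a_i|P(e_i\in J)$. Hence
$$E\sum_{J\in\mathcal P_{l_0}}|\mu|(J)^2\le2\Lambda_n+8\sum_{J}\sum_iP(e_i\in J)^2\le10\Lambda_n .$$
The same bound holds for $\mu^*$.

A half-line is a disjoint union of at most one cell from each level and part of one finest cell. This proves the first bound.

The integral in the second bound equals $(\mu\otimes\mu^*)\{(z,x):z\le x\}$. This half-plane is the disjoint union of the products of left and right sibling cells at levels $1,\dots,l_0$, and of subsets of the squares $J\times J$, $J\in\mathcal P_{l_0}$. By Cauchy–Schwarz, each level contributes at most $\Lambda_n$ in expectation, and the squares contribute at most $10\Lambda_n$. ∎

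The next estimate replaces the moment condition.

**Lemma A.4.** *Let $H$ be Lebesgue measure and $\sup|f_i|_H<\infty$. For all $r>0$ and $n\ge3$, with $C$ independent of $r$,*
$$E\sup_{\|u\|\le r}|\langle\rho_u,U_0\rangle|\le C\big(r^{3/2}\tau_n^{1/2}+r\tau_n\big).$$

**Proof.** Put $h=r\delta_n$, and define
$$\bar U(y)=h^{-1}\int_0^hU_0(y+t)\,dt,\qquad G(y)=U_0(y+h)-U_0(y),$$
$$N(y)=\sum_i\|d_i\|\,I(|e_i-y|\le r\|d_i\|).$$
Then $\bar U$ has derivative $G/h$ almost everywhere, and $\|D(y,u)\|\le N(y)$ for $\|u\|\le r$. Minkowski's inequality gives $|EN|_H\le2rp\sup|f_i|_H$. By Lemma A.1,
$$E|U_0-\bar U|_H^2+E|G|_H^2\le Ch\Lambda_n,\qquad E|N|_H^2\le C(r^2+h\Lambda_n). \tag{A.4}$$

With oriented integrals,
$$\langle D(\cdot,u),\bar U\rangle=\sum_id_i'\int_{e_i-d_i'u}^{e_i}\bar U(y)\,dy.$$
Replace $\bar U(y)$ by $\bar U(e_i)$ in the $i$th integral. Since $|d_i'u|\le h$, the total error is at most $\int N\|G\|\,dy$. Also $\langle\Gamma u,\bar U\rangle=u'\sum_id_id_i'\int\bar U\,dF_i$. Therefore, for all $\|u\|\le r$,
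$$|\langle\rho_u,U_0\rangle|\le(|N|_H+Cr)\,|U_0-\bar U|_H+|N|_H|G|_H+r\|B\|,$$
where
$$B=\sum_id_id_i'\Big\{\bar U(e_i)-\int\bar U\,dF_i\Big\}.$$

Recall that $U_0(x+t)=W(x+t)+W(-x-t)$. So the $k$th coordinate of $B$ is an average over $t\in[0,h]$ of sums of $2p$ integrals of the kind in Lemma A.3. Their weights are $a_i=d_{il}$ and $a_i^*=d_{ik}d_{il}$, for which $\|a\|=1$ and $\|a^*\|\le\delta_n$. Hence $E\|B\|\le C\tau_n$.

Now apply Cauchy–Schwarz, (A.4), and $h\Lambda_n\le r\tau_n$. ∎

**Proof of Theorem 3.1.** Lemma A.2 handles the first two terms of (A.3). Under (b.5), Lemma A.4 handles the third.

Under (b.4), the covariance of $I(e_i\le y)$ and $I(e_j\le y)$ is at most $\min\{\kappa(|i-j|),P(|e_i|>|y|)\}$ in absolute value. Thus
$$E|U_0|_H^2\le8p\sum_{k\ge0}T(\kappa(k))<\infty. \tag{A.5}$$
Cauchy–Schwarz and Lemma A.2 then handle the third term. ∎

**Proof of Corollary 3.1.** Write $u=tv$ with $t>0$ and $\|v\|=1$. Every summand of $v'D(y,tv)$ is nonnegative and nondecreasing in $t$.

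*Case (b.4).* Since $\Gamma$ is positive semidefinite, $v'\Sigma v\le|\Gamma|_H\,|v'\Gamma v|_H$. So $|v'\Gamma v|_H\ge c_0>0$ for all $v$ and large $n$. By monotonicity and Lemma A.2, uniformly in $v$ and $t\ge c$,
$$L(tv)^{1/2}\ge|v'\Delta_{cv}|_H-|U_0|_H\ge2cc_0-o_p(1)-|U_0|_H .$$
Use (A.5) and take $c$ large.

*Case (b.5).* By tightness and Markov's inequality, there is a $K\ge1$ such that
$$\sum_i\|d_i\|^2I(|e_i|>K)\le\tfrac12$$
with probability at least $1-\eta/2$. We work on this event.

The $i$th summand of $v'D(\cdot,tv)$ has integral $t(v'd_i)^2$. If $|e_i|\le K$, it is supported in $[-K-t\delta_n,K+t\delta_n]$. Thus $v'\Delta_u$ has integral at least $t$ over that interval. By Cauchy–Schwarz, for every $u$,
$$|\Delta_u|_H^2\ge\frac{t^2}{2K+2t\delta_n}. \tag{A.6}$$

Applying Lemma A.4 on the shells $2^jr_n\le\|u\|\le2^{j+1}r_n$ gives
$$E\sup_{\|u\|\ge r_n}\frac{|\langle\rho_u,U_0\rangle|}{\|u\|^2}\le C\sum_{j\ge0}\Big\{\Big(\frac{\tau_n}{2^jr_n}\Big)^{1/2}+\frac{\tau_n}{2^jr_n}\Big\}\to0 .$$
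Now $L(u)-L(0)=|\Delta_u|_H^2+4u'Z_n+4\langle\rho_u,U_0\rangle$. So, uniformly over $cr_n\le t\le1/\delta_n$,
$$L(u)-L(0)\ge t^2\Big\{\frac1{4K}-\frac{4\|Z_n\|}{cr_n}-o_p(1)\Big\}.$$
For large $c$ this is at least $Mr_n^2$, outside a further event of probability at most $\eta/2+o(1)$.

For $t\ge1/\delta_n$, use $|\langle\Delta_u,U_0\rangle|\le2pt\sup_y\|U_0(y)\|$. By Lemma A.3, $\delta_n\sup_y\|U_0(y)\|=o_p(1)$, because $\delta_n^2\Lambda_n\log^2n=\tau_n\delta_n\log n\to0$. Hence (A.6) yields, outside an event of vanishing probability,
$$L(u)-L(0)\ge\frac{t}{8K\delta_n}\ge\frac1{8K\delta_n^2}\ge Mr_n^2 .\qquad ∎$$

For normality we need a variance bound for near-epoch dependent arrays, in the spirit of McLeish (1975). Write $E_m\xi_i=E(\xi_i\mid\mathcal F_{i-m}^{i+m})$.

**Lemma A.5.** *Let $\xi_1,\dots,\xi_n$ be centered and $\mathcal F_1^n$-measurable. Suppose $|\xi_i|\le B$ and $\|\xi_i-E_m\xi_i\|_2\le Bm^{-g}$ for all $m\ge1$, where $g>1/2$. If $\sum a_i^2\le1$, then for every $m\ge1$,*
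$$\operatorname{Var}\Big(\sum_ia_i\xi_i\Big)\le C_{B,g}\Big\{m\max_i\|\xi_i\|_2^2+\sum_{k\ge m}\alpha(k)+m^{1-2g}\Big\}.$$

**Proof.** Put $m_l=2^lm$ and $\xi_i^l=E_{m_l}\xi_i$, so that $\xi_i^l=\xi_i$ for large $l$. Let $V<\infty$ be the maximum over $l\ge0$ of the largest eigenvalue of the covariance matrix of $(\xi_i^l)_i$. Suppose it is attained at level $l_1$, with unit eigenvector $z$.

For $k=|i-j|$, let $l_*$ be the largest $l\le l_1$ with $3m_l\le k$, or $0$ if there is none. Telescoping gives
$$E\xi_i^{l_1}\xi_j^{l_1}=E\xi_i^{l_*}\xi_j^{l_*}+\sum_{l=1}^{l_1}I(k<3m_l)\,E\big\{(\xi_i^l-\xi_i^{l-1})\xi_j^l+\xi_i^{l-1}(\xi_j^l-\xi_j^{l-1})\big\}.$$
The first term is bounded in absolute value by $\max_i\|\xi_i\|_2^2$ if $k<3m$, and by $4B^2\alpha(\lceil k/3\rceil)$ otherwise.

Multiply by $z_iz_j$ and sum. Each of the two terms at level $l$ contributes at most
$$Bm_{l-1}^{-g}\sum_i|z_i|\Big(V\sum_{|j-i|<3m_l}z_j^2\Big)^{1/2}\le Bm_{l-1}^{-g}(6m_lV)^{1/2}.$$
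Therefore
$$V\le C\Big\{m\max_i\|\xi_i\|_2^2+\sum_{k\ge m}\alpha(k)+m^{1/2-g}V^{1/2}\Big\}.$$
Solving for $V$ proves the lemma. ∎

**Proof of Lemma 3.1.** We have $Z_n=\sum_i\Psi(e_i)d_i$, where
$$\Psi(x)=\int\Gamma(y)\{I(x\le y)-I(-x<y)\}\,dH(y).$$
This function is bounded by (b.2), and $E\Psi(e_i)=0$.

If $\nu(m)=0$ for large $m$, Lemma A.5 applies at once to the entries of $\Psi(e_i)$. Otherwise the densities are bounded. Any fixed $y$ then lies between $e_i$ and $e_i^{(m)}$ with probability at most $C\nu(m)^{2/3}$, by the Markov bound in the proof of Lemma 2.1. Integrating over $y$ and using boundedness of $\Psi$ gives
$$\|\Psi(e_i)-\Psi(e_i^{(m)})\|_2\le C\nu(m)^{1/3}.$$
For Lebesgue $H$, $\Psi(x)=-2\int_0^x\Gamma(y)\,dy$ is uniformly Lipschitz, and the bound improves to $C\nu(m)$. So Lemma A.5 applies in every case, and $\Sigma_{ZZ}=O(1)$.

Fix a unit vector $v$. With $a_i=\|d_i\|/\sqrt p$, write $S=v'\Sigma_{ZZ}^{-1/2}Z_n=\sum a_i\xi_i$. The $\xi_i$ satisfy the hypotheses of Lemma A.5. So do the $\xi_i-E_m\xi_i$, uniformly in $m$. For $S^{(m)}=\sum a_iE_m\xi_i$, it follows that
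$$\limsup_n\|S-S^{(m)}\|_2^2\le C\Big\{\sum_{k\ge m}\alpha(k)+m^{1-2g}\Big\}\longrightarrow0\quad(m\to\infty).$$

We now use the Lindeberg theorem of Rio (1997), in the following form for bounded arrays. Let a centered array have entries bounded by $c_{ni}$, row sums of variance one, and partial sums of uniformly bounded variance. Let its mixing numbers be at most $\bar\alpha(k)$, with $\bar\alpha(0)=1$, and put $\ell(x)=\#\{k\ge0:\bar\alpha(k)>x\}$. The row sums are asymptotically $N(0,1)$ if
$$\sum_ic_{ni}^2\int_0^1\ell(x)\min\{c_{ni}\ell(x),1\}\,dx\to0.$$

For fixed large $m$, apply this to $a_iE_m\xi_i/\|S^{(m)}\|_2$, with $c_{ni}=Ca_i$ and $\bar\alpha(k)=\alpha(k-2m)$ for $k>2m$. The variances are bounded by (A.1). Since $\ell$ is integrable and $\max a_i\to0$, the displayed condition holds by dominated convergence. Letting $m\to\infty$ gives $S\to_dN(0,1)$, and the Cramér–Wold device finishes the proof. ∎

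**Proof of Corollary 3.3.** With probability arbitrarily near one, $\hat\theta$ belongs to a nonrandom set of boundedly many grid points within $O(t_n)$ of $\theta_0$. It therefore suffices to show that, for each nonrandom $\theta_n\to\theta_0$, the corresponding estimator $\tilde\beta$ satisfies $A^{-1}(\tilde\beta-\hat\beta)=o_p(1)$. Mark the objects built from $Q(\theta_n)$ with tildes.

Multiplying a normalizing matrix on the right by an orthogonal matrix only rotates coordinates. So we may take $\tilde A=A(AX'\tilde Q'\tilde QXA)^{-1/2}$. Since $\|XA\|\le\|Q^{-1}\|$, we obtain
$$A^{-1}\tilde A\to I,\qquad \sum_i\|\tilde d_i-d_i\|^2\to0.$$
Also $\max_i\|\tilde e_i-e_i\|_2\le\|E\varepsilon\varepsilon'\|^{1/2}\|\tilde Q-Q\|\to0$.

Next, $|\tilde F_i-F_i|_H^2\le E|\tilde e_i-e_i|$. Approximating the densities by difference quotients, as (b.2) permits, gives $\max_i|\tilde f_i-f_i|_H\to0$. Hence $|\tilde\Gamma-\Gamma|_H\to0$ and $\tilde\Sigma-\Sigma\to0$. Moreover,
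$$\|\tilde\Psi(\tilde e_i)-\Psi(e_i)\|\le2|e_i|^{1/2}|\tilde\Gamma-\Gamma|_H+2|\tilde e_i-e_i|^{1/2}|\tilde\Gamma|_H .$$
The left side is bounded, so by tightness it tends to zero in $L_2$, uniformly in $i$. Finally,
$$\tilde Z_n-Z_n=\sum_i\{\tilde\Psi(\tilde e_i)-\Psi(e_i)\}d_i+\sum_i\tilde\Psi(\tilde e_i)(\tilde d_i-d_i).$$
Apply Lemma A.5 to both sums, letting $n\to\infty$ and then $m\to\infty$. This gives $\tilde Z_n-Z_n=o_p(1)$, and Theorem 3.2 completes the proof. ∎
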